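# A short proof of a Hampel-type criterion for general point estimators, and examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of Zähle's criterion for the asymptotic qualitative robustness of general point estimators is given. It works directly with the definition of the Prohorov metric and needs no coupling, completeness, or separability. The same argument yields Hampel's theorem for the $\psi$-weak topology, for independent and strongly mixing data at once, without a uniform Glivenko–Cantelli theorem and without local compactness. Robustness of the Yule–Walker estimator is recovered as well.

**Keywords:** Qualitative robustness · Hampel's theorem · Prohorov metric · $\psi$-weak topology · Strong mixing

## 1 Introduction

Consider a family $\{\mathbb P^\theta:\theta\in\Theta\}$ of probability measures on a measurable space $(\Omega,\mathcal F)$, indexed by a metric space $(\Theta,d_\Theta)$. By estimators we mean measurable maps $\widehat T_n:\Omega\to\Sigma$, $n\in\mathbb N$, into a metric space $(\Sigma,d_\Sigma)$ with Borel $\sigma$-field $\mathcal S$. Their laws are compared by a metric $\rho$ on the set $\mathcal M_1(\Sigma)$ of Borel probability measures. The main choice is the Prohorov metric
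$$
\rho_{\rm P}(\nu_1,\nu_2):=\inf\{\varepsilon>0:\ \nu_1[A]\le\nu_2[A^\varepsilon]+\varepsilon\text{ for all }A\in\mathcal S\},\tag{1}
$$
where $A^\varepsilon$ is the set of points at distance at most $\varepsilon$ from $A$.

Fix $\Theta_0\subset\Theta$. Given $\theta_1\in\Theta_0$, we say that a statement about pairs $(n,\theta)$ holds *eventually* if, for some $n_0\in\mathbb N$ and $\delta>0$, it holds whenever
$$
n\ge n_0,\qquad\theta\in\Theta_0,\qquad d_\Theta(\theta_1,\theta)\le\delta.\tag{2}
$$
The value $\theta=\theta_1$ is included. We write $r(n,\theta)\to0$ as $(n,\theta)\to(\infty,\theta_1)$ if, for each $\varepsilon>0$, eventually $|r(n,\theta)|\le\varepsilon$. In these terms, Definition 1.1 of Zähle [18] reads as follows.

**Definition 1.1** On $\Theta_0$, the sequence $(\widehat T_n)$ is called

(i) *asymptotically $(d_\Theta,\rho)$-robust* if, for each $\theta_1\in\Theta_0$,
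$$
\rho\big(\mathbb P^{\theta_1}\circ\widehat T_n^{-1},\,\mathbb P^{\theta}\circ\widehat T_n^{-1}\big)\to0\quad\text{as }(n,\theta)\to(\infty,\theta_1);
$$

(ii) *finite-sample $(d_\Theta,\rho)$-robust* if $\Theta_0\ni\theta\mapsto\mathbb P^\theta\circ\widehat T_n^{-1}$ is continuous for each $n$;

(iii) *$(d_\Theta,\rho)$-robust* if both (i) and (ii) hold, that is, if the maps in (ii) are equicontinuous.

The notion originates with Hampel [6], who linked it to the weak continuity of statistical functionals. His theorem was developed by Huber [7], Cuevas [2], and Mizera [12]. Krätschmer, Schied, and Zähle [9, 10, 11] extended it to finer topologies, and Zähle [17] to mixing data; see [16] for another approach to dependent data. The main theorem of [18], Theorem 2.1 there, is a version for arbitrary statistical models, from which the asymptotic robustness results of that paper are derived. We give a simpler proof of this theorem and of its applications to plug-in and Yule–Walker estimators.

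The proofs in [17, 18] follow Huber's. They split the Prohorov distance at a Dirac measure, couple that measure with the law of the estimator, and apply the elementary half of Strassen's theorem [15]. We keep Huber's idea that the estimator concentrates, but omit these three steps. If two laws are almost carried by the same small set, then a Borel set $A$ either misses this set or contains it after a small enlargement. In both cases the inequality in (1) is evident. This observation is a relative of the familiar bound of the Prohorov metric by the Ky Fan metric [3, Section 11.3].

The larger saving concerns plug-in estimators. The treatment of independent data in [18] rests on a lemma identifying two topologies, a uniform Glivenko–Cantelli theorem quoted from [12], and a separate law of large numbers for the gauge function. Mixing data require a second proof, which uses Rio's maximal inequality [13] and a metric tailored to locally compact spaces. Here all of this is replaced by one $L^1$-estimate for a single test function. The reason is that the empirical measure only has to enter one fixed neighborhood, and a basic neighborhood involves finitely many test functions. That device is known from the theory of posterior consistency initiated by Schwartz [14]; see [5, Chapter 4].

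Section 2 states the criteria, and Section 3 applies them. Their proofs are given in Section 4, which does not depend on Section 3. The whole proof of the main theorem is Section 4.1.

**Remark 1.2** The proofs of Theorems 2.1 and 3.1 quote no result on weak convergence. For the finite-sample assertions we use three textbook facts about probability measures on separable metric spaces.

- (W1) If $\nu_k\to\nu$ weakly and $t$ is measurable and continuous at $\nu$-almost every point, then $\nu_k\circ t^{-1}\to\nu\circ t^{-1}$ weakly [1, Theorem 2.7].
- (W2) If $\nu_k\to\nu$ and $\nu_k'\to\nu'$ weakly, then $\nu_k\otimes\nu_k'\to\nu\otimes\nu'$ weakly [1, Theorem 2.8].
- (W3) If $\int f\,d\nu_k\to\int f\,d\nu$ for all bounded Lipschitz $f$, then $\nu_k\to\nu$ weakly [3, Theorem 11.3.3]. $\Diamond$

## 2 Criteria for robustness

A sequence of maps $V_n$ from a topological space $\Upsilon$ to $\Sigma$ is *asymptotically continuous* if, for each $\varepsilon>0$, each $u\in\Upsilon$ has a neighborhood $G$ such that $\operatorname{diam}V_n(G)\le\varepsilon$ for all large $n$. In [18] the distance from $V_n(u)$ is used in place of the diameter, which is equivalent by the triangle inequality.

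The following is Theorem 2.1 of [18], except that $\Upsilon$ and $\Sigma$ need not be complete or separable.

**Theorem 2.1** *Let $(\Upsilon,d_\Upsilon)$ be a metric space and $U:\Theta\to\Upsilon$ a map. Let $\widehat T_n=V_n\circ\widehat U_n$, with maps $V_n:\Upsilon\to\Sigma$ and Borel measurable maps $\widehat U_n:\Omega\to\Upsilon$. Suppose that*

*(a) the restriction of $U$ to $\Theta_0$ is continuous and $(V_n)$ is asymptotically continuous;*

*(b) for all $\theta_1\in\Theta_0$ and $\eta>0$,*
$$
\mathbb P^\theta\big[d_\Upsilon(\widehat U_n,U(\theta))\ge\eta\big]\to0\quad\text{as }(n,\theta)\to(\infty,\theta_1).
$$

*Then $(\widehat T_n)$ is asymptotically $(d_\Theta,\rho_{\rm P})$-robust on $\Theta_0$.*

We state the first half of the proof separately, because the examples use it too.

**Lemma 2.2** *Suppose that for all $\theta_1\in\Theta_0$ and $\varepsilon>0$ there are events $H_n\in\mathcal F$ such that eventually*
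$$
\operatorname{diam}\widehat T_n(H_n)\le\varepsilon\qquad\text{and}\qquad\mathbb P^\theta[H_n^{\sf c}]\le\varepsilon.\tag{3}
$$
*Then $(\widehat T_n)$ is asymptotically $(d_\Theta,\rho_{\rm P})$-robust on $\Theta_0$.*

We also record the two companions of the main theorem, Theorems 2.4 and 2.5 of [18]. Their proofs are the standard ones; cf. [2].

**Proposition 2.3** *Let $\Sigma$ be separable, and let $\rho$ metrize the weak topology.*

*(i) If $(\widehat T_n)$ is asymptotically $(d_\Theta,\rho)$-robust on $\Theta_0$, and $\widehat T_n\to T_0(\theta)$ in $\mathbb P^\theta$-probability for each $\theta\in\Theta_0$, then $T_0:\Theta_0\to\Sigma$ is continuous.*

*(ii) Let $\widehat T_n=\widehat t_n\circ\Pi_n$, with measurable maps $\Pi_n:\Omega\to\Omega_n$ and $\widehat t_n:\Omega_n\to\Sigma$ and separable metric spaces $\Omega_n$. Suppose that, for each $n$, the law $\mathbb P^\theta\circ\Pi_n^{-1}$ depends weakly continuously on $\theta\in\Theta_0$ and gives no mass to the discontinuity set of $\widehat t_n$. Then $(\widehat T_n)$ is finite-sample $(d_\Theta,\rho)$-robust on $\Theta_0$.*

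## 3 Examples

### 3.1 Plug-in estimators for independent and strongly mixing data

Let $E$ and $\Sigma$ be complete and separable metric spaces, and let $\psi:E\to[1,\infty)$ be continuous. Write $\mu(f):=\int f\,d\mu$, and denote by $C_\psi(E)$ the space of continuous functions $f$ for which $f/\psi$ is bounded. On $\mathcal M_1^\psi(E):=\{\mu\in\mathcal M_1(E):\mu(\psi)<\infty\}$, the maps $\mu\mapsto\mu(f)$, $f\in C_\psi(E)$, generate the *$\psi$-weak topology*. Since the $f$ can be rescaled, the sets
$$
\{\mu:\ |\mu(f_j)-\mu_1(f_j)|<1\text{ for }j=1,\dots,k\},\qquad k\in\mathbb N,\quad f_1,\dots,f_k\in C_\psi(E),\tag{4}
$$
form a neighborhood base at $\mu_1$.

In [18] this topology is described by the metric
$$
d_\psi(\mu_1,\mu):=d_{\rm w}(\mu_1,\mu)+|\mu_1(\psi)-\mu(\psi)|,
$$
where $d_{\rm w}$ metrizes the weak topology. We only need the evident fact that open $d_\psi$-balls are $\psi$-weakly open. Thus (asymptotic) continuity for $d_\psi$ implies (asymptotic) continuity for the $\psi$-weak topology.

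Let $X_1,X_2,\dots$ be the coordinates on $\Omega:=E^{\mathbb N}$, and put $\widehat m_n:=\frac1n\sum_{i=1}^n\delta_{X_i}$. Let $\Theta\subset\mathcal M_1^\psi(E)$ contain all values of the $\widehat m_n$, and let $d_\Theta$ metrize the *weak* topology on $\Theta$. Under $\mathbb P^\mu$, each $X_i$ is assumed to have law $\mu$. Given functionals $T_n:\Theta\to\Sigma$, we consider the estimators $\widehat T_n:=T_n(\widehat m_n)$, which are assumed to be measurable.

A set $\Theta_0\subset\Theta$ is *locally uniformly $\psi$-integrating* if, for all $\mu_1\in\Theta_0$ and $\varepsilon>0$, there is an $a>0$ such that
$$
\mu(\psi\mathbf 1_{\{\psi\ge a\}})\le\varepsilon\quad\text{for all }\mu\in\Theta_0\text{ in some weak neighborhood of }\mu_1.\tag{5}
$$
The strong mixing coefficient $\alpha_n^\mu$ is the supremum of $|\mathbb P^\mu[A\cap B]-\mathbb P^\mu[A]\,\mathbb P^\mu[B]|$ over $k\in\mathbb N$, $A\in\sigma(X_i:i\le k)$, and $B\in\sigma(X_i:i\ge k+n)$. The mixing condition of [18] is
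$$
\alpha_n^\mu\to0\quad\text{as }(n,\mu)\to(\infty,\mu_1),\qquad\text{for each }\mu_1\in\Theta_0.\tag{6}
$$
For independent observations it holds trivially, since $\alpha_n^\mu=0$.

#### 3.1.1 Hampel's theorem for the $\psi$-weak topology

**Theorem 3.1** *Let $\Theta_0$ be locally uniformly $\psi$-integrating and satisfy (6). If $(T_n)$ is asymptotically continuous for the $\psi$-weak topology, then $(\widehat T_n)$ is asymptotically $(d_\Theta,\rho_{\rm P})$-robust on $\Theta_0$.*

This contains part (i) of both Theorem 3.5 and Theorem 3.6 in [18], and it removes the local compactness of $E$ assumed in the latter. Parts (ii) and (iii) of those theorems are instances of Proposition 2.3: take $\Pi_n=(X_1,\dots,X_n)$, and use (W2) in the independent case.

Theorem 3.1 follows from a single estimate. The truncation in its proof is the classical one from the weak law of large numbers, which [18] applies to $\psi$. The covariance bound is due to Ibragimov [8].

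**Lemma 3.2** *Let $\Theta_0$ be as in Theorem 3.1. Then, for all $\mu_1\in\Theta_0$ and $f\in C_\psi(E)$,*
$$
\mathbb E^\mu\,|\widehat m_n(f)-\mu_1(f)|\to0\quad\text{as }(n,\mu)\to(\infty,\mu_1).
$$

**Proof** We may assume $|f|\le\psi$. Given $\varepsilon>0$, take $a$ from (5) and put $g:=(-a)\vee(f\wedge a)$. Then $|f-g|\le\psi\mathbf 1_{\{\psi\ge a\}}$, so for $\mu\in\Theta_0$ near $\mu_1$,
$$
\mathbb E^\mu\,|\widehat m_n(f)-\mu_1(f)|\ \le\ 2\varepsilon+|\mu(g)-\mu_1(g)|+\mathbb V{\rm ar}^\mu[\widehat m_n(g)]^{1/2}.
$$
The second term tends to $0$, because $g$ is bounded and continuous. For the third, write $g=-a+\int_{-a}^a\mathbf 1_{\{g>s\}}\,ds$. Fubini's theorem gives $|\mathbb C{\rm ov}^\mu(g(X_i),g(X_{i+k}))|\le4a^2\alpha_k^\mu$ for $k\ge1$, and hence
$$
\mathbb V{\rm ar}^\mu[\widehat m_n(g)]\ \le\ \frac{a^2}{n}+\frac{8a^2}{n}\sum_{k=1}^n\alpha_k^\mu .
$$
This also tends to $0$. Indeed, for any $\eta>0$, condition (6) provides an $n_0$ with $\frac1n\sum_{k=1}^n\alpha_k^\mu\le n_0/n+\eta$ for all $n$ and all $\mu\in\Theta_0$ near $\mu_1$. $\Box$

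**Proof of Theorem 3.1** Fix $\mu_1\in\Theta_0$ and $\varepsilon>0$. Choose a set $G$ of the form (4) with $\operatorname{diam}T_n(G\cap\Theta)\le\varepsilon$ for large $n$. The events $H_n:=\{\widehat m_n\in G\}$ then satisfy the first condition in (3). By Markov's inequality and Lemma 3.2,
$$
\mathbb P^\mu[H_n^{\sf c}]\ \le\ \sum_{j=1}^k\mathbb E^\mu\,|\widehat m_n(f_j)-\mu_1(f_j)|\ \to\ 0\quad\text{as }(n,\mu)\to(\infty,\mu_1).
$$
So Lemma 2.2 applies. $\Box$

**Remark 3.3** The uniform Glivenko–Cantelli theorem that we have avoided depends on the metric chosen on $E$. If $E=\mathbb R$ carries its usual metric and $\mu$ is uniform on $\{1,\dots,2n\}$, then a sample of size $n$ misses at least half of the atoms. So the Prohorov distance between $\mu$ and $\widehat m_n$ is almost surely at least $1/2$. To obtain uniformity over all of $\mathcal M_1(E)$, one must first pass to an equivalent totally bounded metric; see [4, Proposition 12]. The argument above never refers to a metric on $E$. $\Diamond$

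#### 3.1.2 The characterization of $\psi$-robustness

Following [18], call $(\widehat T_n)$ *$\psi$-robust* if it is $(d_\Theta,\rho_{\rm P})$-robust on all locally uniformly $\psi$-integrating subsets of $\Theta$. We now obtain Theorem 3.8 of [18]. The idea of taking a convergent sequence for $\Theta_0$ in part (ii) comes from there.

**Corollary 3.4** *Let $\mathbb P^\mu=\mu^{\otimes\mathbb N}$ for all $\mu\in\Theta$.*

*(i) If the $T_n$ are $\psi$-weakly equicontinuous, then $(\widehat T_n)$ is $\psi$-robust.*

*(ii) If $(\widehat T_n)$ is $\psi$-robust and $\widehat T_n\to T(\mu)$ in $\mathbb P^\mu$-probability for each $\mu\in\Theta$, then $T$ is $\psi$-weakly continuous.*

**Proof** (i) Theorem 3.1 gives asymptotic robustness. For each $f\in C_\psi(E)$, the average $\widehat m_n(f)$ is a continuous function on $E^n$. Hence so is $T_n(\widehat m_n)$, and Proposition 2.3(ii) applies by (W2).

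(ii) Let $d_\psi(\mu_k,\mu_0)\to0$ in $\Theta$. For each $a>0$,
$$
\mu_k\big((\psi-a)^+\big)=\mu_k(\psi)-\mu_k(\psi\wedge a)\ \longrightarrow\ \mu_0\big((\psi-a)^+\big).
$$
Given $\varepsilon>0$, choose $a$ so that the limit is less than $\varepsilon$. After enlarging $a$ to deal with finitely many $k$, we have $\mu_k((\psi-a)^+)<\varepsilon$ for all $k\ge0$. Since $\psi\mathbf 1_{\{\psi\ge2a\}}\le2(\psi-a)^+$, the set $\{\mu_k:k\ge0\}$ is locally uniformly $\psi$-integrating. Proposition 2.3(i), applied to this set, gives $T(\mu_k)\to T(\mu_0)$. So $T$ is continuous for $d_\psi$, and hence for the $\psi$-weak topology. $\Box$

### 3.2 The Yule–Walker estimator

Now let $\Theta$ consist of the pairs $\theta=(a,\mu)$, where $|a|<1$ and $\mu$ is a centered law on $\mathbb R$ with variance $\sigma_\mu^2\in(0,\infty)$. Let $d_\Theta$ metrize the product of the usual and the weak topology. Let $\mathbb P^\theta$ be the law of the process
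$$
X_i=\sum_{k\ge0}a^kZ_{i-k},\qquad i\in\mathbb N,
$$
where the $Z_j$, $j\in\mathbb Z$, are independent with law $\mu$. Put $\widehat\gamma_n(\ell):=\frac1n\sum_{i=1}^nX_iX_{i+\ell}$. The estimator of $a$ is
$$
\widehat T_n:=\widehat\gamma_{n-1}(1)/\widehat\gamma_n(0),
$$
with values in $\Sigma:=\mathbb R$. It is set to $0$ if $n=1$ or $\widehat\gamma_n(0)=0$.

The next result is Theorem 3.19 of [18], where the laws $\mu$ are assumed to be absolutely continuous. The two expansions in the proof also appear there. What shortens the argument is that the first of them is estimated in $L^1$, using orthogonality.

**Theorem 3.5** *Suppose that $\mathcal M_0:=\{\mu:(a,\mu)\in\Theta_0\text{ for some }a\}$ consists of atomless laws and is locally uniformly $\psi$-integrating for $\psi(z)=(1+|z|)^2$. Then $(\widehat T_n)$ is $(d_\Theta,\rho_{\rm P})$-robust on $\Theta_0$.*

**Proof** Fix $\theta_1=(a_1,\mu_1)\in\Theta_0$. Lemma 3.2, applied to the $Z_i$ and the set $\mathcal M_0$, gives
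$$
r(n,\mu):=\mathbb E\,\Big|\frac1n\sum_{i=1}^nZ_i^2-\sigma_{\mu_1}^2\Big|\to0\quad\text{as }(n,\theta)\to(\infty,\theta_1).
$$
Since $|\sigma_\mu^2-\sigma_{\mu_1}^2|\le r(n,\mu)$, the variance $\sigma_\mu^2$ is bounded for $\theta\in\Theta_0$ near $\theta_1$.

*Asymptotic robustness.* For $\ell\in\{0,1\}$ we have, with absolute convergence in $L^1$,
$$
\widehat\gamma_n(\ell)=\sum_{k,m\ge0}a^{k+m}\,\frac1n\sum_{i=1}^nZ_{i-k}Z_{i+\ell-m}.
$$
If $m=k+\ell$, the inner average has $L^1$-distance $r(n,\mu)$ from $\sigma_{\mu_1}^2$. Otherwise its $n$ terms have second moment $\sigma_\mu^4$. They are also orthogonal, because in a product of two distinct terms the smallest index occurs only once. In this case the average has $L^1$-norm at most $\sigma_\mu^2/\sqrt n$. Therefore
$$
\mathbb E^\theta\,\Big|\widehat\gamma_n(\ell)-\frac{a^\ell\sigma_{\mu_1}^2}{1-a^2}\Big|\ \le\ \frac{r(n,\mu)+\sigma_\mu^2/\sqrt n}{(1-|a|)^2}.
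$$
Put $\widehat U_n:=(\widehat\gamma_{n-1}(1),\widehat\gamma_n(0))$ for $n\ge2$, and $u_1:=\sigma_{\mu_1}^2(1-a_1^2)^{-1}(a_1,1)$. The estimate shows that $\mathbb E^\theta\|\widehat U_n-u_1\|\to0$ as $(n,\theta)\to(\infty,\theta_1)$. The quotient map $(x,y)\mapsto x/y$ is continuous at $u_1$. So Lemma 2.2 applies with $H_n:=\{\widehat U_n\in B\}$, where $B$ is a small ball around $u_1$.

*Finite-sample robustness.* Put $X_i^h:=\sum_{k=0}^ha^kZ_{i-k}$, and let $f:\mathbb R^n\to\mathbb R$ be bounded and Lipschitz. Then $\mathbb E f(X_1^h,\dots,X_n^h)$ is the integral of a fixed bounded continuous function against $\delta_a\otimes\mu^{\otimes(n+h)}$. By (W2), it is continuous in $\theta$. Moreover,
$$
\mathbb E|X_i-X_i^h|\le\frac{\sigma_\mu|a|^{h+1}}{1-|a|}\to0\quad\text{as }h\to\infty,
$$
locally uniformly on $\Theta_0$. Hence $\mathbb E^\theta f(X_1,\dots,X_n)$ is continuous on $\Theta_0$, and by (W3) so is the law of $(X_1,\dots,X_n)$.

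As a function on $\mathbb R^n$, the estimator is continuous away from the origin. The origin has probability $0$, since $X_1$ is the sum of the atomless variable $Z_1$ and a variable independent of it. So Proposition 2.3(ii) applies. $\Box$

## 4 Proofs of the criteria of Section 2

### 4.1 Proof of Lemma 2.2 and Theorem 2.1

**Proof of Lemma 2.2** Fix $\theta_1\in\Theta_0$ and $\varepsilon>0$. Let $(n,\theta)$ lie in a range (2) on which (3) holds. Then $(n,\theta_1)$ lies in this range too. Let $A\in\mathcal S$.

- If $A$ does not meet $\widehat T_n(H_n)$, then $\mathbb P^{\theta_1}[\widehat T_n\in A]\le\mathbb P^{\theta_1}[H_n^{\sf c}]\le\varepsilon$.
- If $A$ meets $\widehat T_n(H_n)$, then $\widehat T_n(H_n)\subset A^\varepsilon$, so $\mathbb P^\theta[\widehat T_n\in A^\varepsilon]\ge\mathbb P^\theta[H_n]\ge1-\varepsilon$.

In both cases $\mathbb P^{\theta_1}[\widehat T_n\in A]\le\mathbb P^\theta[\widehat T_n\in A^\varepsilon]+\varepsilon$. By (1), the two laws of $\widehat T_n$ are at distance at most $\varepsilon$. $\Box$

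**Proof of Theorem 2.1** Fix $\theta_1\in\Theta_0$ and $\varepsilon>0$. By (a), there is a closed ball $B$ around $U(\theta_1)$, of radius $2\eta>0$ say, with $\operatorname{diam}V_n(B)\le\varepsilon$ for large $n$. Put $H_n:=\{\widehat U_n\in B\}$, so that $\widehat T_n(H_n)\subset V_n(B)$. Again by (a), eventually $d_\Upsilon(U(\theta),U(\theta_1))\le\eta$. Together with (b), this shows that eventually
$$
\mathbb P^\theta[H_n^{\sf c}]\ \le\ \mathbb P^\theta\big[d_\Upsilon(\widehat U_n,U(\theta))\ge\eta\big]\ \le\ \varepsilon.
$$
Thus (3) holds, and Lemma 2.2 gives the assertion. $\Box$

### 4.2 Proof of Proposition 2.3

(i) For each $\theta\in\Theta_0$, the law $\mathbb P^\theta\circ\widehat T_n^{-1}$ converges weakly to $\delta_{T_0(\theta)}$. Letting $n\to\infty$ in Definition 1.1(i), we see that $\theta\mapsto\delta_{T_0(\theta)}$ is weakly continuous at each $\theta_1\in\Theta_0$. Integrating the function $1\wedge d_\Sigma(\,\cdot\,,T_0(\theta_1))$ then shows that $T_0$ is continuous at $\theta_1$.

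(ii) If $\theta_k\to\theta$ in $\Theta_0$, apply (W1) to the laws $\mathbb P^{\theta_k}\circ\Pi_n^{-1}\to\mathbb P^{\theta}\circ\Pi_n^{-1}$ and the map $\widehat t_n$. $\Box$
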